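\documentclass[amsmath,amssymb,twocolumn,pra]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\fh{\mathfrak{h}}
\def\fu{\mathfrak{u}}
\def\su{\mathfrak{su}}
\def\so{\mathfrak{so}}
\def\poly{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A dichotomy for Lie-algebraic quantum computing with few-mode measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the power that intermediate measurements add to Lie-algebraic quantum computing, for every irreducible representation of $\su(n)$, $\so(2n)$, $\so(2n+1)$, and $\mathfrak{sp}(2n)$. A computation starts from the highest-weight state and applies Lie-group operations. It may also measure, projectively and with feedback, a fixed observable of the algebra that involves a constant number of modes. If the representation describes free fermions and the observable resolves the occupations of those modes, the state remains a generalized coherent state and an efficient classical simulation is known. We prove that in every other case the model simulates arbitrary circuits of $T$ gates on $q$ qubits within precision $\epsilon$, provided that $q\log(T/\epsilon)$ is at most a constant times $\sqrt{\log D/\log(2n+2\ell+1)}$. Here, $D$ is the Hilbert space dimension and $\ell$ is the largest magnitude of a component of the highest weight. The cost is polynomial in $n$, $\ell$, $T$, and $1/\epsilon$. Thus, when $\ell$ is polynomial in $n$ and $\log D$ grows as a power of $n$, any such measurement that can create generalized entanglement yields universal quantum computation. For example, one electron of opposite spin makes spin-independent linear optics with charge detection universal. We also show that destructive measurements of single modes can be simulated classically in all these representations, with overhead polynomial in $n$ and $\ell$.
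\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A recurring question in quantum information theory is what separates the quantum computations that a classical computer can follow from those that it cannot. Lie algebras give one answer. Suppose that the available Hamiltonians span a semisimple Lie algebra $\fh$ of small dimension and that the initial state is a highest-weight state. The state is then a generalized coherent state (GCS) at all times~\cite{Per72,ZFG90}; equivalently, it has no generalized entanglement relative to $\fh$~\cite{BKO03}. Expectation values of observables in $\fh$ can be computed efficiently even if the Hilbert space is exponentially large. This is the model of Lie-algebraic quantum computing (LQC)~\cite{SBO06}, which underlies several recent simulation methods~\cite{GLC23,BSK26}. Somma~\cite{Som18} showed how to synthesize a GCS from its expectation values, and considered gates outside the Lie group under the promise that the state remains a GCS.

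The simplest operation that can break this promise is a measurement of an observable of $\fh$ in the middle of a computation. Its effect is understood in a few representations, and it is not uniform. Fermionic linear optics with occupation measurements and feedback can be simulated classically~\cite{Val02,TD02,Kni01}. Bosonic linear optics with single photons and photon counting is universal~\cite{KLM01}. Fermions also become universal when the detector measures the joint parity or charge of two orbitals~\cite{BK02,BDE04,DT05}. Knill~\cite{Kni01} traced the efficient simulation to the fact that the fermionic measurement projectors are limits of operators in the complexified group. That observation does not say what happens when the property fails.

Several related classifications are available. References~\cite{OZ17,HJK19} determine which additional gates or states complete bosonic or fermionic linear optics, and Ref.~\cite{RV23} proves that singlet-triplet measurements of many spins are universal. For other representations of the unitary group, interference amplitudes involve immanants~\cite{TM17}, whose complexity has been classified~\cite{Cur21}. To our knowledge, the power of LQC with feedback has not been determined for general representations.

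Here, we settle this question for all irreducible representations of the classical Lie algebras and all detectors that involve a fixed number of modes. Free fermions with resolved occupations turn out to be the only exception to universality. In every other case the model contains a quantum computer whose number of qubits is, up to logarithmic factors, at least the square root of the logarithm of the Hilbert space dimension. The overhead is polynomial in the rank of $\fh$ and in the components of the highest weight. Once the representation is large enough, the exceptional cases are exactly those in which the detector preserves GCSs.

The main obstacle is that a general representation has no identical particles and no empty modes, so the usual interference schemes do not apply. We show that measurements can manufacture both. Like the diagonalization procedure of Ref.~\cite{Som18}, our method acts with one $\su(2)$ subalgebra at a time. It drives a random walk on the highest weights of a subalgebra, with feedback chosen so that the walk reaches its target in polynomial time. Every large nonfermionic representation is thereby reduced to bosons or to spin-polarized fermions with a single flipped spin. We then construct an entangling gate in which that one spin acts as a reusable catalyst.

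Section~\ref{sec:GCS} reviews GCSs and fixes the notation, and Sec.~\ref{sec:problem} defines the model and states the results. The classical simulations are in Sec.~\ref{sec:classical} and the proof of universality is in Sec.~\ref{sec:universal}. Some consequences are discussed in Sec.~\ref{sec:applications}.

\section{Generalized coherent states and modes}
\label{sec:GCS}

We let $\fh$ be $\su(n)$, $\so(2n)$, $\so(2n+1)$, or $\mathfrak{sp}(2n)$, acting irreducibly on a Hilbert space $\cH$ of dimension $D$. Standard facts about these algebras can be found in Ref.~\cite{GW09}. The Cartan subalgebra (CSA) has the usual basis $H_1,\ldots,H_n$, in which all roots are among $\pm e_a\pm e_b$, $\pm e_a$, and $\pm2e_a$. For $\su(n)$ we adjoin the identity, so that $\sum_aH_a$ is a constant. We call the index $a$ a \emph{mode}.

The highest-weight state $\ket{\rm hw}$ has weight $\lambda=(\lambda_1,\ldots,\lambda_n)$, and the GCSs form its orbit under the Lie group. For $\su(n)$ we fix the free additive constant by $\lambda_{\lceil n/2\rceil}=0$. We define
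\begin{align}
\ell&=\max_a|\lambda_a|\;,\qquad r=|\{a:\lambda_a\ne0\}|\;,\nonumber\\
W&=\min\{n,\max\{\ell,r\}\}\;,
\end{align}
and call $W$ the \emph{width} of $\cH$. The eigenvalues of each $H_a$ lie in $[-\ell,\ell]$.

The width controls the dimension:
\begin{align}
\label{eq:dim}
\log D\le W^2\log(2n+2\ell+1)\;.
\end{align}
Indeed, if $W<n$, the $\lambda_a$ are integers and $\cH$ occurs in a tensor product of $\sum_a|\lambda_a|\le W^2$ copies of the defining representation or its dual. If $W=n$, Weyl's dimension formula has at most $n^2$ factors, each at most $2\ell+1$.

We call $\cH$ \emph{fermionic} if $\fh=\su(n)$ and $\lambda_1-\lambda_n\le1$, or if $\fh$ is orthogonal and all $|\lambda_a|=1/2$. These are the exterior powers of $\mathbb C^n$ and the spinor representations. In them, $H_a$ is the occupation of a fermionic orbital plus a constant.

Each of the four algebras has root operators $E_{ab}$ for the roots $e_a-e_b$. With $E_{aa}=H_a$, they satisfy $E_{ab}^\dagger=E_{ba}$ and
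\begin{align}
[E_{ab},E_{a'b'}]=\delta_{ba'}E_{ab'}-\delta_{ab'}E_{a'b}\;.
\end{align}
Those with indices in a set $S$ of modes generate an algebra $\fu(S)$. Let $S$ be ordered. We say that a state has \emph{type} $\mu$ on $S$ if it has weight $\mu_a$ in each mode $a\in S$ and is annihilated by $E_{ab}$ whenever $a$ precedes $b$ in $S$. The list $\mu$ is then nonincreasing, and the state generates a copy of the irreducible representation $V_\mu$ of $\fu(S)$. We write $y^p$ for $p$ entries equal to $y$.

Three properties of types will be used repeatedly. First, entries can be dropped by removing modes from $S$. Second, any image of $\ket{\rm hw}$ under Weyl reflections has a type on all $n$ modes, once they are sorted by decreasing weight; otherwise a raising operator would produce a weight longer than $\lambda$. Third, adding a constant to all entries only relabels measurement outcomes, and the automorphism $E_{ab}\to-E_{ba}$ negates and reverses the list. We call the latter map \emph{duality}. Types related by these two maps allow the same procedures and are called equivalent.

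\section{Statement of the problem}
\label{sec:problem}

Any observable of $\fh$ can be rotated into the CSA. We therefore define a \emph{detector} on $s$ modes to be
\begin{align}
O=\sum_{a=1}^sh_aH_a\;,\qquad h_a\in\mathbb R\setminus\{0\}\;,
\end{align}
where $s$ and the $h_a$ are fixed while $n\ge s$ and $\lambda$ vary. The basic example is $O=H_1$. We call $O$ \emph{resonant} if $\sum_a\xi_ah_a=0$ for some nonzero $\xi\in\{0,\pm1\}^s$. The pair $(\cH,O)$ is \emph{free} if $\cH$ is fermionic and $O$ is not resonant.

An \emph{adaptive LQC} starts from one copy of $\ket{\rm hw}$. Each step is either a projective measurement of $O$, which projects the state onto the observed eigenspace, or one of the simple unitaries of Ref.~\cite{Som18},
\begin{align}
\exp\{i(\alpha E+\alpha^*E^\dagger)\}\;,
\end{align}
where $E$ is a root operator and $\alpha\in\mathbb C$. A randomized classical computer chooses each step from the previous outcomes and produces the output. Weyl reflections are simple unitaries, and any element of the $SU(2)$ of a root is a product of three of them. We disregard roundoff errors; inverse-polynomial accuracy in each rotation is enough.

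Our goal is to determine what this model can compute. By a circuit we mean a sequence of one- and two-qubit gates acting on $\ket{0\ldots0}$, followed by a measurement of all qubits. Logarithms are in base 2.

\begin{theorem}
\label{thm:main}
For every detector $O$ there are constants $c>0$ and $W_0$ such that the following holds for all $\fh$ and $\cH$ as in Sec.~\ref{sec:GCS}.

(a) If $(\cH,O)$ is free, the state of an adaptive LQC is always a GCS. The outcomes can be sampled classically with overhead polynomial in $n$.

(b) If $(\cH,O)$ is not free and $W\ge W_0$, a measurement of $O$ can take a GCS to a state that is not a GCS. Moreover, given $\epsilon\le1/2$ and a circuit of $T\ge q$ gates on $q$ qubits with
\begin{align}
\label{eq:space}
q\log(T/\epsilon)\le c\,W\;,
\end{align}
an adaptive LQC samples the output of the circuit within total variation distance $\epsilon$. Its number of steps and its classical running time are $\poly(n,\ell,T,1/\epsilon)$.
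\end{theorem}

Part (a) is known in substance~\cite{TD02,Kni01}, and our main result is part (b). We take $c\le1/W_0$, so that Eq.~\eqref{eq:space} implies $W\ge W_0$. All implied constants and polynomials may depend on $O$.

It is essential that measured modes can be used again. We call a measurement of $H_a$ \emph{destructive} if all later unitaries use roots whose $a$-th component is zero.

\begin{theorem}
\label{thm:destructive}
For all $\fh$ and $\cH$ as in Sec.~\ref{sec:GCS}, consider computations that start from $\ket{\rm hw}$ and use simple unitaries, destructive measurements of single modes, and feedback. Their outcomes can be sampled classically with overhead polynomial in $n$ and $\ell$.
\end{theorem}

\section{Classical simulation of measurements}
\label{sec:classical}

Let $(\cH,O)$ be free. Different occupation patterns of the first $s$ modes give different eigenvalues of $O$, so measuring $O$ is the same as measuring $H_1,\ldots,H_s$. Each $H_a$ has at most two eigenvalues, and its spectral projectors are limits of multiples of $e^{\pm tH_a}$. The complexified group maps GCSs to multiples of GCSs, and the set of GCSs is closed. Hence the state remains a GCS. The computation is an instance of fermionic linear optics with occupation measurements and feedback, which can be sampled in polynomial time~\cite{TD02,Kni01}. Reference~\cite{Kni01} includes the terms linear in fermion operators that occur for $\so(2n+1)$. This gives Thm.~\ref{thm:main}(a).

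We turn to Thm.~\ref{thm:destructive}. Up to the additive constant for $\su(n)$, $\lambda$ is a sum of at most $2\ell$ highest weights that occur in exterior powers of the defining representation or in spinor representations. The product of the corresponding highest-weight states generates a copy of $\cH$. We may thus work with at most $2\ell$ fermionic registers of at most $2n+1$ orbitals, each starting with definite occupations. A simple unitary acts on every register separately by fermionic linear optics.

In each register, one or two orbitals are attached to mode $a$. Up to a constant, $H_a$ is a signed sum of their occupations over all registers. After a destructive measurement of $H_a$, each of these occupations commutes with all later operations. We can therefore measure them individually, and report only the signed sum, without changing the distribution of the reported outcomes. The registers then remain unentangled, and each is simulated as above. This proves Thm.~\ref{thm:destructive}.

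\section{Quantum circuits from measurements}
\label{sec:universal}

Our construction has two stages. The first uses measurements to reach one of three standard types. The second runs the circuit in the representation generated by that type.

We set aside $s-1$ \emph{reserved} modes of definite weight. To measure $H_a$ for another mode, we use Weyl reflections to move $a$ to position 1 and the reserved modes to positions $2,\ldots,s$, measure $O$, and undo the reflections. On our states this measures $h_1H_a$ plus a known constant. We may thus assume that single modes can be measured.

A procedure has \emph{error} $\eta$ if its output, including the classical record, is within trace distance $\eta$ of one with the stated properties.

\subsection{Steering and reset procedures}
\label{sec:reset}

Suppose that modes $a$ and $b$ have definite weights. A \emph{trial} applies a Haar-random element of the $SU(2)$ generated by $E_{ab}$ and $E_{ba}$, and then measures $H_a$. Since $H_a+H_b$ is conserved, this reveals $S^z=(H_a-H_b)/2$. The total spin $j\le\ell$ commutes with all trials, so their outcomes are distributed as if $j$ had been measured first. Given $j$, the outcomes are independent and uniform on $\{-j,\ldots,j\}$. Any chosen value in this range is therefore reached, with error $\eta$, after $\cO(\ell\log(1/\eta))$ trials. We call this \emph{steering}.

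For a set $S$ of modes, let $P_\mu$ project onto the sum of all copies of $V_\mu$ in $\cH$.

\begin{lemma}[Reset]
\label{lem:reset}
Given an ordered set $S$ and any state $\ket\phi$, a procedure acting within $S$ outputs $\mu$ with probability $\|P_\mu\ket\phi\|^2$ and leaves a state of type $\mu$ on $S$. For error $\eta$ it takes $\poly(n,\ell,1/\eta)$ steps.
\end{lemma}

\begin{proof}
Number the modes $1,\ldots,|S|$ and measure all of them. In each subsequent round, choose $a<b$ uniformly and repeat trials until $S^z$ is at least its value $m_0$ at the start of the round. The state $\ket{\phi_t}$ after $t$ rounds has a known weight $\nu$ on $S$. The height $-\sum_aa\nu_a$ never decreases and ranges over an interval of length at most $2\ell n^2$.

Given $j>m_0$, a round increases the height by at least 1 with probability at least $1/2$. The component with $j=m_0$ is annihilated by $E_{ab}$, and $\|E_{ab}\|\le\ell+1$. The probability of an increase is thus at least
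\begin{align}
\label{eq:raise}
\frac1{n^2(\ell+1)^2}\sum_{a<b}\|E_{ab}\ket{\phi_t}\|^2\;.
\end{align}

Put $C(\nu)=\sum_a\nu_a^2+\sum_{a<b}(\nu_a-\nu_b)$. The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ equals $C(\mu)$ on $V_\mu$. On the vectors of weight $\nu$ in $V_\mu$, this gives
\begin{align}
2\sum_{a<b}E_{ba}E_{ab}=C(\mu)-C(\nu)\;.
\end{align}
If $\nu\ne\mu$, the right-hand side is at least 2, because $\|\nu\|\le\|\mu\|$ and $\mu-\nu$ is a nonempty sum of positive roots. Let $\Lambda$ project onto the common kernel of the $E_{ab}$ with $a<b$. The sum in Eq.~\eqref{eq:raise} is then at least $\|(1-\Lambda)\ket{\phi_t}\|^2$, and hence
\begin{align}
\sum_{t\ge0}\mathbb E\,\|(1-\Lambda)\ket{\phi_t}\|^2\le2\ell(\ell+1)^2n^4\;.
\end{align}

We stop at a uniformly random time $t<R$ and output $\nu$. The expected squared norm outside the range of $\Lambda$ is at most $\delta=2\ell(\ell+1)^2n^4/R$, and $\Lambda\ket{\phi_t}$ has type $\nu$. The $P_\mu$ commute with every operation, so measuring them at the end has the same distribution as measuring them at the start. That measurement agrees with $\nu$ except with probability $\delta$. The error is $\cO(\sqrt\delta)$, so a polynomial $R$ suffices. Finally, we truncate each round after $\cO(\ell\log(R/\eta))$ trials.
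\end{proof}

\subsection{Merging procedure}
\label{sec:merge}

The next lemma creates equal entries in a type. These will play the role of empty or filled modes.

\begin{lemma}[Merge]
\label{lem:merge}
Suppose that a state has a known type on $S$ that contains consecutive entries $(y+x,y^p,y-z)$, where $x,z,p\ge0$ are integers. These $p+2$ entries can be replaced by $y^{p+1}$, with one mode removed from $S$. For error $\eta$ this takes $\poly(n,\ell,1/\eta)$ steps.
\end{lemma}

We call this a \emph{merge at level} $y$. When $p=0$, it replaces two adjacent entries by any value between them that differs from them by integers.

\begin{proof}
We act only on the block of $p+2$ modes. Consider the raising operators of $\fu(S)$ that have at least one index outside the block. Since the block is consecutive, their span is invariant under commutation with the algebra of the block. They therefore annihilate the state throughout, and it is enough to produce type $y^{p+1}$ on the first $p+1$ modes of the block. For $p=0$ this is steering of a definite spin $(x+z)/2$. If $x=0$ or $z=0$, we simply drop a mode.

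Otherwise, shift $y$ to 0 and put $d=p+1\ge2$. Label the modes of the block $1,\ldots,d,*$. By the interlacing rule for $\fu(d+1)\supset\fu(d)$, the representation of the block decomposes without multiplicities into those of highest weights
\begin{align}
(u,0^{d-2},-v)\;,\qquad0\le u\le x\;,\quad0\le v\le z\;.
\end{align}
Let $\ket{u,v}$ be the corresponding highest-weight states. We start at $\ket{x,0}$ and must reach $\ket{0,0}$.

One round chooses $i\in\{1,d\}$, applies $e^{\theta X_i}$ with $X_i=E_{i*}-E_{*i}$, and resets the modes $1,\ldots,d$. Since $\|X_i\|\le2\ell$, the probability of moving to a different type $\mu'$ is $\theta^2\|P_{\mu'}X_i\ket{u,v}\|^2$, up to a total error $\cO(\theta^3\ell^3)$. In Appendix~\ref{app:rates} we show that the only coefficients of $\theta^2$ that can be nonzero are
\begin{align}
\label{eq:rates}
\begin{array}{c|cc}
 & i=1 & i=d\\ \hline
(u,v)\to(u+1,v) & \tau_{u,v} & \kappa_{u,v}\tau_{u,v}\\
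(u+1,v)\to(u,v) & \tau_{u,v} & 0\\
(u,v)\to(u,v+1) & \kappa_{v,u}\sigma_{u,v} & \sigma_{u,v}\\
(u,v+1)\to(u,v) & 0 & \sigma_{u,v}
\end{array}
\end{align}
where $\tau_{u,v},\sigma_{u,v}\ge0$, $\tau_{u,0}\ge1$ for $u<x$, and
\begin{align}
\label{eq:kappa}
\kappa_{u,v}=\frac{u+d-1}{(u+1)(u+v+d-1)}\le\frac1{u+1}\;.
\end{align}

We now choose the feedback so that the walk is reversible. Define $A_{0,v}=B_{u,0}=1$ and
\begin{align}
A_{u+1,v}&=A_{u,v}+\kappa_{u,v}B_{u,v}\;,\nonumber\\
B_{u,v+1}&=B_{u,v}+\kappa_{v,u}A_{u,v}\;.
\end{align}
Induction on $u+v$, using Eq.~\eqref{eq:kappa}, gives
\begin{align}
1\le A_{u,v},\,B_{u,v}\le(u+1)(v+1)\;.
\end{align}
Let $\pi_{u,v}=A_{u,v}+B_{u,v}$. At $(u,v)$ we choose $i=1$ with probability $A_{u,v}/\pi_{u,v}$, and $i=d$ otherwise.

Consider the Markov chain obtained by keeping only the terms of order $\theta^2$. With stationary weights $\pi$, the flow between $(u,v)$ and $(u+1,v)$ equals $\theta^2\tau_{u,v}A_{u+1,v}$ in both directions. The flow between $(u,v)$ and $(u,v+1)$ equals $\theta^2\sigma_{u,v}B_{u,v+1}$ in both directions. The chain is thus reversible.

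For a reversible chain, the commute-time identity~\cite{LP17} bounds the expected time to go from one end of an edge to the other by $\sum\pi$ divided by the flow on that edge. Each of the $x$ edges from $(x,0)$ to $(0,0)$ has flow at least $\theta^2$. The expected time to reach $(0,0)$ is therefore at most $N_0/\theta^2$, where
\begin{align}
N_0=2x(x+1)^2(z+1)^2=\cO(\ell^5)\;.
\end{align}

We run at most $\lceil2N_0/(\eta\theta^2)\rceil$ rounds, with reset error $\theta^3$, and stop when $(0,0)$ is reported. By Markov's inequality, the chain misses its target with probability at most $\eta/2$. The actual process deviates from the chain by $\cO(N_0\ell^3\theta/\eta)$ in total. This is at most $\eta/2$ when $\theta$ is a small multiple of $\eta^2/(N_0\ell^3)$.
\end{proof}

\subsection{Reduction to three systems}
\label{sec:reduction}

Let $k=\lfloor W/20\rfloor$ and $m=k+1$. We choose $W_0$ so that $W\ge W_0$ implies $k\ge s+2$ and $W>10m+s$.

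\begin{lemma}
\label{lem:reduction}
Let $W\ge W_0$. If $\cH$ is not fermionic, we can prepare a state whose type, on a set of unreserved modes, is equivalent to one of
\begin{align}
{\rm(B)}\ \ (k,0^{2k-1})\;,\qquad{\rm(I)}\ \ (2,1^k,0^{k+1})\;.\nonumber
\end{align}
For error $\eta$ this takes $\poly(n,\ell,1/\eta)$ steps. If $\cH$ is fermionic, Weyl reflections prepare a shift of the type ${\rm(F)}\ (1^k,0^k)$.
\end{lemma}

\begin{proof}
For $\su(n)$ we start from $\ket{\rm hw}$. Otherwise we apply Weyl reflections to obtain the weight $(|\lambda_1|,-|\lambda_2|,|\lambda_3|,\ldots)$, except that for $\so(2n)$ the last sign may be forced. Let $\mu_1\ge\ldots\ge\mu_n$ be the sorted list. In all cases $\mu_1-\mu_n\ge\ell$. We claim that
\begin{align}
\label{eq:cases}
\mu_1-\mu_n\ge2k\qquad\text{or}\qquad\mu_{5m}>\mu_{n+1-5m}\;.
\end{align}
If the first inequality fails, then $\ell<W$, so $r\ge W>10m$. For $\su(n)$, the equality $\mu_{5m}=\mu_{n+1-5m}$ would make all entries between these positions zero, contradicting $r>10m$. For the other algebras there are at least $5m$ entries of each sign. This proves the claim.

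If $\cH$ is fermionic, then $\mu_1-\mu_n=1$, and dropping entries gives (F). If it is not, then $\mu_1-\mu_n\ge2$. For $\su(n)$ this is the definition. For the other algebras it follows from $\mu_1-\mu_n\ge|\lambda_1|+|\lambda_2|$, since $\ell\ge2$ or $r\ge2$. We use at most $10m$ modes below, which leaves room for the reserved ones.

Suppose first that $\mu_1-\mu_n\ge2k$. Choose $4k$ entries other than the first and the last, and let $y$ be the $2k$-th largest of them. One of $\mu_1-y$ and $y-\mu_n$ is at least $k$, and by duality we assume the former. Keep $\mu_1$ and the chosen entries. Let $g_+\le2k$ of the chosen entries exceed $y$, and let $g_-\le2k$ be smaller than $y$. We perform $\min\{g_+,g_-\}$ merges at level $y$, each using the nearest entries above and below $y$. They do not touch $\mu_1$, and they leave $4k-\max\{g_+,g_-\}\ge2k$ entries equal to $y$. We keep $(\mu_1,y^{2k})$ and merge its first two entries into $y+k$. This gives (B).

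Suppose instead that the second inequality in Eq.~\eqref{eq:cases} holds, and put $y=\mu_{n+1-5m}$. Keep the first $5m$ entries, which are at least $y+1$, and the last $5m$, which are at most $y$. Merge at level $y$ until at least $2m$ entries equal $y$. Before each of these at most $2m$ merges, more than $3m$ entries lie strictly on each side of $y$. Next, merge at level $y+1$ until at least $m$ entries equal $y+1$. Before each of these at most $m$ merges, more than $2m$ entries exceed $y+1$, and the merge consumes one entry equal to $y$.

The list now contains $((y+1)^m,y^m)$. Since $\mu_1-\mu_n\ge2$, we have $\mu_1\ge y+2$ or $\mu_n\le y-1$, and such an extreme entry has survived all the merges. By duality we assume the former. We keep $(\mu_1,(y+1)^m,y^m)$ and merge its first two entries into $y+2$. This gives (I). There are $\cO(n)$ merges in total, and Lemma~\ref{lem:merge} gives the cost.
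\end{proof}

\subsection{Qubits and a probabilistic gate}
\label{sec:qubits}

The representation generated by a type depends only on that type, so we may compute in any convenient realization. System (B) consists of $k$ bosons in $2k$ modes, and system (F) of $k$ spinless fermions in $2k$ modes. For (I) we take fermions with spin and
\begin{align}
E_{ab}=c^\dagger_{a\uparrow}c^{}_{b\uparrow}+c^\dagger_{a\downarrow}c^{}_{b\downarrow}\;.
\end{align}
The state with one doubly occupied mode, $k$ modes with spin $\uparrow$, and $k+1$ empty modes has type (I). It contains exactly one particle with spin $\downarrow$.

A qubit is a pair of modes, called \emph{rails}, that share one particle; in (I) this particle has spin $\uparrow$. The other modes form a pool with definite occupations. In (I) the pool contains the doubly occupied mode. In (B) we keep all pool occupations at most 1 by steering bosons, one at a time, into empty pool modes. Every qubit contains a fixed number of particles, so reordering fermionic qubits gives only a global sign. An operation on some modes acts trivially on the qubits stored in other modes.

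A new qubit is taken from one occupied and one empty pool mode. Its $SU(2)$ provides all one-qubit gates. Measuring a rail measures the qubit and returns both modes to the pool. It remains to entangle qubits.

\begin{lemma}
\label{lem:gate}
In systems (B) and (I), and in (F) if $O$ is resonant, the following operation is available on any two of up to $k-\cO(1)$ qubits. With a constant probability $p_0>0$, it reports success and applies a controlled-$Z$ gate (CZ). Otherwise it reports failure and returns the modes of both qubits to the pool. It does not act on the other qubits. For error $\eta$ it takes $\poly(n,\ell,1/\eta)$ steps.
\end{lemma}

\begin{proof}
For (B) we use the gate of Knill, Laflamme, and Milburn~\cite{KLM01}. It applies CZ with probability $1/16$, using a linear network on the rails and four ancillary modes with occupations $(1,0,1,0)$, and success is signaled by counting particles in the ancillas. After a failure we measure all eight modes and restore the pool.

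For (F) and (I), it is enough to obtain a measurement record whose Kraus operator is a fixed nonzero multiple of
\begin{align}
\Pi=\ket{00}\bra{00}+\ket{11}\bra{11}\;.
\end{align}
To see this, prepare an ancillary qubit $e$ in $\ket+$. Apply $\Pi$ to $(1,e)$, a Hadamard gate to $e$, and $\Pi$ to $(e,2)$, and then find $e$ in $\ket+$. The result is ${\rm CZ}/\sqrt8$ on qubits 1 and 2. After any other record we release all qubits involved.

\emph{System (F).} Choose a resonance $\xi$ with minimal support $J$; then $|J|\ge2$. On $J$, the complementary occupation patterns $(1+\xi)/2$ and $(1-\xi)/2$ give the same eigenvalue of $O$. No third pattern gives this eigenvalue, since its difference from the first would be a resonance with smaller support. We move one rail of each of $|J|$ qubits into the positions $J$, and reserved modes into the other positions of the detector. We choose the rails so that the two patterns correspond to $\ket{0\ldots0}$ and $\ket{1\ldots1}$. One outcome of $O$ then projects onto the span of these two states. If $|J|-2$ of the qubits are ancillas that are prepared and found in $\ket+$, the other two undergo $2^{2-|J|}\Pi$.

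\emph{System (I).} Let $a$ be the doubly occupied mode and $b$ an empty pool mode. We steer them to occupations $(1,1)$, which gives the singlet
\begin{align}
(c^\dagger_{a\uparrow}c^\dagger_{b\downarrow}-c^\dagger_{a\downarrow}c^\dagger_{b\uparrow})\ket{\rm vac}/\sqrt2\;.
\end{align}
We mix $a$ with one rail of qubit 1, by a real rotation with diagonal entries $1/2$, and measure $H_a$. We do the same with $b$ and one rail of qubit 2. Last, we mix $a$ and $b$ with a balanced beam splitter and measure $H_a$. We accept the outcomes $1,1,2$.

For this record the $\downarrow$ particle ends in mode $a$, so it was never left in a rail. Let $f(\varsigma,n')$ be the amplitude for $a$ or $b$ to retain spin $\varsigma$ while its rail retains occupation $n'$. For each spin species this is a principal minor of the rotation, so
\begin{align}
f(\uparrow,0)=f(\downarrow,0)=\tfrac12\;,\quad f(\uparrow,1)=1\;,\quad f(\downarrow,1)=\tfrac14\;.\nonumber
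\end{align}
The last outcome selects the singlet with amplitude $1/\sqrt2$. Up to a global phase, the amplitude for rail occupations $n_1,n_2$ is
\begin{align}
\frac{f(\uparrow,n_1)f(\downarrow,n_2)+f(\downarrow,n_1)f(\uparrow,n_2)}{2\sqrt2}\;.
\end{align}
The numerator is $1/2$ if $n_1=n_2$ and $5/8$ otherwise. The qubits thus undergo
\begin{align}
G_{12}=(9-Z_1Z_2)/(32\sqrt2)\;,
\end{align}
and the modes $a,b$ return to their initial state. With an ancillary qubit $e$, we obtain
\begin{align}
\bra-_e\,G_{1e}G_{2e}\,\ket+_e\propto Z_1+Z_2=2Z_1\Pi\;,
\end{align}
and $Z_1$ can be undone.

We must also recover the $\downarrow$ particle when an attempt at $G$ fails. Let $S$ consist of $a$, $b$, and the four rails. All weights of system (I) have entries in $\{0,1,2\}$, with at most one 2. The representations of $\fu(S)$ that occur thus have highest weights of the form $(2,1,\ldots,1,0,\ldots,0)$ or $(1,\ldots,1,0,\ldots,0)$. Before the attempt, $H_a=2$ and the number of particles in $S$ is definite. The state therefore lies in the range of a single $P_\mu$, with $\mu$ of the first form, and the attempt commutes with $P_\mu$. Resetting $S$ by Lemma~\ref{lem:reset} then yields a doubly occupied mode. All other particles have spin $\uparrow$, so $S$ is in a definite Fock state and returns to the pool.
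\end{proof}

We can now check that the detector creates generalized entanglement. The $\fh$-purity, which is the sum of the squared expectation values of an orthonormal basis of $\fh$, is the same for all GCSs~\cite{BKO03}. Suppose that all root operators have zero expectation in a state, and that its mean weight lies strictly between two distinct Weyl images of $\lambda$. Its purity is then smaller, so it is not a GCS.

If $\cH$ is not fermionic, the first and last modes in the proof of Lemma~\ref{lem:reduction} carry a spin $j\ge1$. A rotation followed by the outcome $S^z=j-1$ gives a state of this kind. If $\cH$ is fermionic and $O$ is resonant, one outcome takes the GCS $\ket+^{\otimes|J|}$ of system (F) to a multiple of $\ket{0\ldots0}+\ket{1\ldots1}$. The weights of the two terms differ in at least four modes, hence not by a root, so this state is also of that kind. This proves the first assertion of Thm.~\ref{thm:main}(b).

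\subsection{Precision and number of steps}
\label{sec:precision}

A gate that succeeds with constant probability and announces its failures suffices for scalable computation~\cite{Nie04,BK05,DR05}. We need a bound on the number of qubits stored at one time, and we derive it in Appendix~\ref{app:circuits}. With the ideal operations of Sec.~\ref{sec:qubits}, a circuit of $T$ gates on $q$ qubits is simulated with failure probability $\epsilon/2$. The simulation uses $N=\poly(T/\epsilon)$ operations and stores $\cO(q\log(T/\epsilon))$ qubits at any time. For small enough $c$, Eq.~\eqref{eq:space} ensures that these fit among the $k-\cO(1)$ available qubits.

We run Lemma~\ref{lem:reduction}, the initial preparation of the pool, and each of the $N$ operations with error $\eta=\epsilon/(2N+4)$. Trace distance does not increase under later operations, so these errors add up to at most $\epsilon/2$. Each procedure takes $\poly(n,\ell,1/\eta)$ steps. The classical control consists of bookkeeping, sampling $SU(2)$ rotations, and evaluating the recursion for $A$ and $B$, all in polynomial time. This completes the proof of Thm.~\ref{thm:main}.

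\section{Applications to the complexity of LQC}
\label{sec:applications}

Fix a detector and consider one representation for each $n$, with $\lambda$ computable in polynomial time, $\ell\le\poly(n)$, and $D\ge2^{n^\gamma}$ for some $\gamma>0$. If all members are free, polynomial-time adaptive LQC decides exactly the languages in BPP. If none is free, it decides exactly the languages in BQP.

Indeed, Eq.~\eqref{eq:dim} gives $W\ge n^{\gamma/3}$ for large $n$, so any circuit fits into a member of polynomial rank. Conversely, a quantum computer can store the fermionic registers of Sec.~\ref{sec:classical} in $\cO(n\ell)$ qubits and apply simple unitaries efficiently. It can measure $O$ by computing $(H_1,\ldots,H_s)$ modulo the fixed lattice of integer relations among the $h_a$. For these families, the ability of the detector to create generalized entanglement is thus necessary for a superpolynomial speedup and sufficient for universality.

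System (I) shows how sharp the boundary is. It differs from spin-polarized free electrons by one electron of opposite spin, and its Young diagram differs from a column by one box. Immanants of this shape are computable in polynomial time~\cite{Cur21}, yet spin-independent beam splitters and nondestructive single-site charge detectors make the system universal. The scheme of Ref.~\cite{BDE04}, in comparison, stores each qubit in an electron spin and uses spin rotations and polarizing beam splitters.

Two limitations remain. First, $\log D$ can be of order $W^2$, while our construction provides somewhat fewer than $W$ qubits, and we do not know whether this gap can be closed. Second, our proof needs the detector to leave most modes unmeasured. A detector that measures all $n$ bosonic modes at once leads to repeated boson sampling~\cite{AA13}, which is not known to be either classically simulable or universal.

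\appendix

\section{Coefficients for the merging procedure}
\label{app:rates}

We derive Eqs.~\eqref{eq:rates} and~\eqref{eq:kappa}. Under $\fu(d)$, the operators $E_{i*}$ transform like the basis vectors $\ket i$ of $\mathbb C^d$. By Pieri's rule, $V_\mu\otimes\mathbb C^d$ is the direct sum of the $V_{\mu+e_j}$ for which $\mu+e_j$ is nonincreasing. Thus $E_{i*}$ can only raise $u$ or lower $v$ by 1, and $E_{*i}$ can only do the opposite.

Let $\mu=(u,0^{d-2},-v)$ with $u<x$, and let $\mu'=\mu+e_1$. The map
\begin{align}
M:\ \ket\phi\otimes\ket i\mapsto P_{\mu'}E_{i*}\ket\phi
\end{align}
from $V_\mu\otimes\mathbb C^d$ to $V_{\mu'}$ commutes with $\fu(d)$. By Schur's lemma, $M^\dagger M=\tau_{u,v}Q$ for some $\tau_{u,v}\ge0$, where $Q$ projects onto the copy of $V_{\mu'}$ in the tensor product. The highest-weight state of that copy is $\ket{u,v}\otimes\ket1$. Hence, up to a phase,
\begin{align}
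\sum_iP_\mu E_{*i}\ket{u+1,v}\otimes\ket i&=M^\dagger\ket{u+1,v}\nonumber\\
&=\sqrt{\tau_{u,v}}\,\ket{u,v}\otimes\ket1\;.
\end{align}
This gives the second row of Eq.~\eqref{eq:rates}. The first row follows from $M^\dagger M=\tau_{u,v}Q$, with $\kappa_{u,v}=\bra\chi Q\ket\chi$ and $\ket\chi=\ket{u,v}\otimes\ket d$.

To compute $\kappa_{u,v}$, let $\Omega=\sum_{i,j\le d}E_{ij}\otimes\ket j\bra i$. Comparing Casimir operators, $\Omega$ equals $\mu_j-j+1$ on $V_{\mu+e_j}$. Only $j\in\{1,2,d\}$ can occur. The eigenvalue is $u$ for $j=1$, and is $-1$ or $1-v-d$ otherwise. Therefore
\begin{align}
\label{eq:Q}
Q=\frac{(\Omega+1)(\Omega+v+d-1)}{(u+1)(u+v+d-1)}\;.
\end{align}
We have $\Omega\ket\chi=\sum_jE_{dj}\ket{u,v}\otimes\ket j$, and $\|E_{dj}\ket{u,v}\|^2=\mu_j+v$ for $j<d$. It follows that
\begin{align}
\bra\chi\Omega\ket\chi=-v\;,\quad\bra\chi\Omega^2\ket\chi=v^2+u+(d-1)v\;.
\end{align}
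The numerator of Eq.~\eqref{eq:Q} then has expectation $u+d-1$, which proves Eq.~\eqref{eq:kappa}.

Duality, combined with reversing the modes $1,\ldots,d$, exchanges $u\leftrightarrow v$, $x\leftrightarrow z$, and $X_1\leftrightarrow X_d$. This gives the last two rows of Eq.~\eqref{eq:rates}.

It remains to bound $\tau_{u,0}$. For any state,
\begin{align}
\|E_{*i}\ket\phi\|^2-\|E_{i*}\ket\phi\|^2=\bra\phi(H_i-H_*)\ket\phi\;.
\end{align}
Take $\ket\phi=\ket{u,0}$ with $1\le u\le x$, set $\tau_{x,0}=0$, and subtract the identity for $i=d$ from the one for $i=1$. By Eq.~\eqref{eq:rates},
\begin{align}
\tau_{u-1,0}-(1-\kappa_{0,u})\sigma_{u,0}-(1-\kappa_{u,0})\tau_{u,0}=u\;.
\end{align}
Since all $\kappa$'s are at most 1, we conclude that $\tau_{u-1,0}\ge u\ge1$.

\section{Circuits from probabilistic gates}
\label{app:circuits}

The argument follows one-way computation~\cite{RB01} and the constructions of Refs.~\cite{Nie04,DR05}. We do not optimize the polynomial.

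Let $\mathsf H$ be the Hadamard gate. We write the circuit with inputs $\ket+$ and $\cO(T)$ gates of the forms CZ and $\mathsf J(\alpha)=\mathsf He^{i\alpha Z}$. Inserting $\mathsf J(0)^2=1$, we arrange that no two CZ gates are consecutive on a wire. To apply $\mathsf J(\alpha)$, we prepare a new qubit in $\ket+$ and join it to the old one by CZ. We then apply $\mathsf J(\alpha)$ to the old qubit and measure it. The new qubit holds the desired state up to a known Pauli operator. Such operators are tracked classically, by changing the signs of later angles and relabeling outcomes.

Each qubit, now called a \emph{node}, is thus prepared in $\ket+$, takes part in at most three CZ gates, and is then rotated and measured. At most $q+1$ nodes exist at one time.

We replace each node by a star with $3K$ arms, where $K=\cO(\log(T/\epsilon))$. An arm consists of a middle qubit and a tip, both prepared in $\ket+$, with CZ gates joining the node to the middle and the middle to the tip. A star contains no data while it is being prepared, so we may start over after any failure. One attempt succeeds with probability $p_0^{6K}=1/\poly(T/\epsilon)$. Hence $\poly(T/\epsilon)$ attempts prepare all stars, each when it is needed, except with probability $\epsilon/4$. Since CZ gates commute, we may regard each arm as attached just before it is used.

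Measuring a middle qubit in the $Z$ basis applies a known power of $Z$ to its node and disentangles its tip. We remove all unused arms in this way before measuring a node.

To apply CZ to two nodes, we try the gate of Lemma~\ref{lem:gate} on one tip of each. If it fails, we measure the two middle qubits in the $Z$ basis. These measurements commute with the failed operation, so we may regard them as performed first. The failed operation then acts on disentangled tips and does no harm.

If the gate succeeds, the nodes are joined by a path of four qubits. We measure these in the $X$ basis, with outcomes $o_1,\ldots,o_4$ along the path. Let the nodes have computational values $w$ and $w'$. Summing over the middle qubits forces the tips to have values $w+o_1$ and $w'+o_4$ modulo 2. The resulting amplitude is proportional to
\begin{align}
(-1)^{(w+o_1)(w'+o_4)+o_2(w+o_1)+o_3(w'+o_4)}\;,
\end{align}
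which is CZ up to known $Z$ gates.

All $K$ attempts for one CZ fail with probability $(1-p_0)^K$. For a suitable constant in $K$, this happens for some gate with probability at most $\epsilon/4$. The number of qubits stored at any time is at most $(q+1)(6K+1)+\cO(1)$, as claimed in Sec.~\ref{sec:precision}.

\end{document}
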